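# On the Efficiency of Harmonic Estimators for Inharmonic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The misspecified Cramér-Rao lower bound (MCRLB) gives the high-SNR variance of the harmonic maximum likelihood pitch estimator on an inharmonic signal. We determine how much better the same pseudo-true pitch can be estimated by other means. We consider $K$ separated partials in white Gaussian noise, long records, high SNR, and signals whose best-fitting pitch is unique, non-degenerate, and away from the ends of the search range. In this setting, no estimator improves on the MCRLB, in the local minimax sense, by more than a factor $4(K+1)/3$, whatever the amplitudes and the inharmonicity. The constant is sharp as $K\to\infty$: we construct almost harmonic signals on which an asymptotically unbiased plug-in estimator gains a factor $(4/3-o(1))K$. For large $K$, a factor $K/8$ occurs already for stiff strings with suitably chosen stiffness and amplitudes.

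## 1. Introduction

Pitch estimators for speech and music usually fit sinusoids at integer multiples of a common frequency, although the partials of many sources, such as piano strings [1], deviate from these multiples. Elvander, Ding, and Jakobsson [2] studied this practice as a problem of misspecified estimation. They defined the pitch of an inharmonic signal as the pseudo-true parameter of the harmonic model and derived its MCRLB [3], [4]. Their simulations showed that the harmonic maximum likelihood estimator (MLE) attains the bound. The analysis was extended in [5], where the definition was also observed to become ambiguous for very long records.

Attaining the MCRLB does not make an estimator optimal. The ordinary Cramér-Rao lower bound (CRLB) for the pseudo-true parameter, computed in the true model, is never larger. This bound goes back to Vuong [3]. Khatib et al. [6] call it the naive MCRB and give a simple example in which the ratio of the two bounds is arbitrarily large. They also point out that attaining it requires knowledge of the true model. For inharmonic signals that model is available: it is the unstructured sinusoidal model, used as the competitor in [2]. How much accuracy, then, does the harmonic MLE lose in estimating its own target? To our knowledge, no bound on this loss has been given.

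In this work, we show that for long records and high SNR, under the conditions of Section 2, the worst-case loss is $(4/3+o(1))K$. That it is bounded at all rests on the pseudo-true pitch being a global optimum. At a merely local optimum, the loss is unbounded even for fixed $K$. We exploit global optimality through an interpolation identity with positive weights, in the spirit of M. Riesz's proof of Bernstein's inequality [7]. The matching examples place partials on several widely separated scales of harmonic order. The estimator achieving the gain computes the pitch from an unstructured fit, an idea used for harmonic signals in [8] and for a transport-based definition of pitch in [5].

## 2. Signal model and pseudo-true pitch

Let $v(\nu)\in\mathbb C^N$ have entries $e^{i\nu(t-(N-1)/2)}$, for $t=0,\dots,N-1$, and consider the measurement

$$
y=x+e,\qquad x=\sum_{k=1}^K a_k v(\tilde\omega_k), \tag{1}
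$$

where $K\ge2$, $N\ge 2K$, and $e$ is circularly symmetric white Gaussian noise with variance $\sigma^2$. Fix a search range $\Omega=[\omega_-,\omega_+]\subset(0,2\pi/K)$ and a margin $\delta>0$. Let $\mathcal S_N$ be the set of signals $x$ with

$$
a_k\neq0,\qquad \tilde\omega_k/k\in(\omega_-,\omega_+),\qquad \tilde\omega_{k+1}-\tilde\omega_k>\delta .
$$

The inharmonicity is not assumed to be small.

We write $\langle f,g\rangle=N^{-1}\sum_t f_t\bar g_t$, with norm $\|\cdot\|$. Let $P(\omega)$ be the orthogonal projector onto the span of $v(\omega),\dots,v(K\omega)$, and set

$$
V(\omega,x)=\|P(\omega)x\|^2,\qquad \omega_0(x)=\arg\max_{\omega\in\Omega}V(\omega,x),
$$

taking the smallest maximizer in case of ties. Then $\omega_0(x)$ is the pseudo-true pitch of [2], and $\omega_0(y)$ is the harmonic MLE. The *plug-in estimator* is $\omega_0(\hat x)$, where $\hat x$ is a point nearest to $y$ in the closure of $\mathcal S_N$, i.e., the unstructured MLE.

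**Definition 1 (Admissible signal).** A signal $x\in\mathcal S_N$ is admissible if $V(\cdot,x)$ has a unique maximizer in $\Omega$, this maximizer is at least $\delta$ from the ends of $\Omega$, and $\partial_\omega^2V<0$ there.

Apart from the margin, these are the usual regularity conditions for the MCRLB. We normalize that bound as in [5, Prop. 2]. We use the real and imaginary parts of the amplitudes as nuisance parameters, which gives the same bound for the pitch as polar coordinates whenever the latter are regular.

## 3. Attainable accuracy and performance bounds

In what follows, gradients refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $\Pi$ be the corresponding orthogonal projector onto the tangent space of $\mathcal S_N$ at $x$. The CRLB for the pseudo-true pitch in the model (1) is

$$
\mathrm{CRLB}(x)=\frac{\sigma^2}{2N}\|\Pi\nabla\omega_0(x)\|^2 .
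$$

The first proposition is standard theory applied to (1), and it fixes the meaning of the two bounds.

**Proposition 1.** *Let $x$ be admissible, and let $\sigma\to0$ with $N$ fixed.*

1. *The harmonic MLE has mean squared error (MSE) $\mathrm{MCRLB}(x)+O(\sigma^3)$, and $\mathrm{MCRLB}(x)=\frac{\sigma^2}{2N}\|\nabla\omega_0(x)\|^2$.*
2. *The plug-in estimator has MSE $\mathrm{CRLB}(x)+O(\sigma^3)$. Both estimators have bias $O(\sigma^2)$.*
3. *For any estimators $\hat\omega_\sigma$ and any neighborhood $\mathcal U$ of $x$ in $\mathcal S_N$,*
$$
\sup_{x'\in\mathcal U}\mathbb E_{x'}\big(\hat\omega_\sigma-\omega_0(x')\big)^2\ge(1-o(1))\,\mathrm{CRLB}(x).
$$

*Proof.* See appendix. ∎

The ratio $\mathrm{MCRLB}(x)/\mathrm{CRLB}(x)$ is thus the best locally uniform improvement on the harmonic MLE at high SNR. Our first main result limits it.

**Theorem 1 (Lower bound).** *There is an $N_0=N_0(K,\Omega,\delta)$ such that, for $N\ge N_0$, every admissible signal satisfies*

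$$
\mathrm{CRLB}(x)\ \ge\ \frac{3}{4(K+1)}\,\mathrm{MCRLB}(x).
$$

*Proof.* See appendix. ∎

For inharmonicity of order $1/N$, both bounds have closed forms. Define the even functions

$$
s(\eta)=\frac{\sin\eta}{\eta},\qquad S=s^2,\qquad p=s^2+3(s')^2,\qquad q=3(S')^2+\tfrac94(S'')^2 .
$$

**Definition 2 (Configuration).** A configuration is a finite list of powers $w_k\ge0$ and offsets $\eta_k\in\mathbb R$. To it we associate

$$
J(u)=\sum_k w_kS(ku-\eta_k),\qquad \Sigma_p=\sum_kk^2w_k\,p(\eta_k),\qquad \Sigma_q=\sum_kk^2w_k\,q(\eta_k).
$$

It is *strict* if $J(u)<J(0)$ for all $u\ne0$ and $J''(0)<0$.

**Proposition 2 (Asymptotic bounds).** *Consider a strict configuration with $w_1,\dots,w_K>0$, with $s(\eta_1)\neq0$, and with $s(\eta_k)\ne0$ for some $k>K/2$. Let $\omega_N\to\omega\in(\omega_-+\delta,\omega_+-\delta)$, and suppose that $|a_k|^2=w_k$ and $N(\tilde\omega_k-k\omega_N)/2\to\eta_k$. Then $x$ is admissible for large $N$, and*

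$$
\mathrm{MCRLB}(x)\sim\frac{8\sigma^2\,\Sigma_p}{3N^3J''(0)^2},\qquad \mathrm{CRLB}(x)\sim\frac{8\sigma^2\,\Sigma_q}{3N^3J''(0)^2}.
$$

*Proof.* See appendix. ∎

**Remark 1.** An offset of $\pi$ corresponds to one DFT bin. Since $p=1+O(\eta^4)$ and $q=1-\frac4{15}\eta^2+O(\eta^4)$, little is lost when all partials lie within a small fraction of a bin of the fitted harmonics.

**Remark 2.** At a sidelobe peak of $S$, one has $p/q=(1+\eta^2)/9$. Placing every offset at such a peak gives a non-degenerate local maximum of $J$ with arbitrarily large $\Sigma_p/\Sigma_q$. Local optimality is therefore not enough for Theorem 1.

## 4. Extremal examples

Our second main result shows that neither the linear growth nor the constant in Theorem 1 can be improved.

**Theorem 2 (Sharpness).** *For every $\varepsilon>0$, there is a $K_0$ such that the following holds for all $K\ge K_0$, all $\Omega$ and $\delta$ as above, and all $\omega\in(\omega_-+\delta,\omega_+-\delta)$.*

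1. *There are $w_k>0$ and $\eta_k$ such that the signal with $|a_k|^2=w_k$, arbitrary phases, and $\tilde\omega_k=k\omega+2\eta_k/N$ is, for all large $N$, admissible and satisfies*
$$
\mathrm{MCRLB}(x)\ge\left(\tfrac43-\varepsilon\right)K\cdot\mathrm{CRLB}(x).
$$
2. *There are $w_k>0$ such that the stiff-string signal with $|a_k|^2=w_k$, arbitrary phases, and*
$$
\tilde\omega_k=k\omega\sqrt{1+\beta k^2},\qquad \beta=\frac{4}{\omega NK^2},
$$
*is, for all large $N$, admissible and satisfies $\mathrm{MCRLB}(x)\ge\frac K8\,\mathrm{CRLB}(x)$.*

*Proof.* See appendix. ∎

The idea is as follows. A partial with a large offset contributes an amount of order $k^2w_k/\eta_k^2$ to $\Sigma_p$, but only of order $k^2w_k/\eta_k^4$ to $\Sigma_q$. We therefore want many such partials. However, each adds a peak to $J$ at $u=\eta_k/k$, and these peaks must fit below $J(0)$. The available room is measured by $\int(J(0)-J(u))u^{-2}du$, which equals $2\pi/3$ for a lone fundamental of unit power. Partials of intermediate order first move almost all of this room close to the origin. Partials of order close to $K$ then fill it, giving a gain of about $\frac{2K}{\pi}\cdot\frac{2\pi}3$.

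**Remark 3.** In the stiff-string example, $J''(0)\to-2/3$ as $K\to\infty$, and $w_1=1$. For large $K$ and $N$, the MCRLB therefore also exceeds $K/8$ times $6\sigma^2/N^3$, the asymptotic unstructured CRLB for the lowest partial. This reverses the ordering seen in the simulations of [2]. The amplitudes in both examples are designed for the purpose, and we make no claim about typical speech or about the exact worst case for small $K$.

## Appendix

### A. Proofs of the propositions and of Theorem 1

*Proof of Proposition 1.* By uniqueness of the maximizer, compactness of $\Omega$, and the implicit function theorem, $\omega_0$ is smooth near $x$ in $\mathbb C^N$, with

$$
\nabla\omega_0(x)=-\frac{2P'(\omega_0)x}{\partial^2_\omega V(\omega_0,x)}. \tag{2}
$$

Let $\mu(\theta)$ be the harmonic waveform. At the pseudo-true parameter, let $B$ be its real Jacobian and $H$ the Hessian of $\frac12\sum_t|\mu_t-x_t|^2$. The MCRLB matrix is $\frac{\sigma^2}2H^{-1}B^TBH^{-1}$, and the derivative of the least squares parameter with respect to the data is $H^{-1}B^T$. The pitch entry of the bound is therefore the variance of $\operatorname{Re}\langle\nabla\omega_0,e\rangle$, which is $\frac{\sigma^2}{2N}\|\nabla\omega_0\|^2$.

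On the closure of the parameter set, the map from amplitudes and frequencies to waveforms is proper, since the frequencies are separated. As $N\ge2K$, the ordinary and confluent Vandermonde determinants show that $x$ has one preimage and that the derivative there is injective. Near $x$, the closure of $\mathcal S_N$ is thus a smooth manifold, and $\hat x=x+\Pi e+O(\|e\|^2)$. Hence

$$
\begin{aligned}
\omega_0(y)-\omega_0(x)&=\operatorname{Re}\langle\nabla\omega_0,e\rangle+O(\|e\|^2),\\
\omega_0(\hat x)-\omega_0(x)&=\operatorname{Re}\langle\Pi\nabla\omega_0,e\rangle+O(\|e\|^2).
\end{aligned}
$$

These estimates hold for all $e$ because $\Omega$ is bounded. Taking moments gives parts 1 and 2.

For part 3, we may assume $\Pi\nabla\omega_0\ne0$. Take a curve $x(\xi)$ in $\mathcal U$ through $x$, with unit tangent along $\Pi\nabla\omega_0$, and put $\psi(\xi)=\omega_0(x(\xi))$. The Fisher information is $\mathcal I=2N\|x'(\xi)\|^2/\sigma^2$. For a smooth, compactly supported prior density $\varrho$ with $\int(\varrho')^2/\varrho<\infty$, the van Trees inequality [9] bounds the Bayes MSE of any estimator from below by

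$$
\Big(\int\psi'\varrho\Big)^2\Big/\Big(\int\mathcal I\varrho+\int(\varrho')^2/\varrho\Big).
$$

Divide by $\sigma^2$, let $\sigma\to0$, and then shrink the support of $\varrho$ to the point corresponding to $x$. ∎

*Proof of Theorem 1.* Suppose that the inequality fails for admissible signals with $N\to\infty$. Rescale them so that $\max_k|a_k|=1$. Pass to a subsequence along which Lemma 1 below applies with $\omega_N=\omega_0(x)$. Indexing the matched pairs by $\ell$ gives a configuration with indices at most $K$.

For fixed $u$, the point $\omega_N+2u/N$ eventually lies in $\Omega$, so $J(u)\le J(0)$. Moreover,

$$
V(\omega_N,x)\ge V(\tilde\omega_k/k,x)\ge|\langle x,v(\tilde\omega_k)\rangle|^2=|a_k|^2+o(1)
$$

for every $k$, so $\Sigma_p\ge J(0)\ge1$. By Lemma 2, $\Sigma_q>0$ and $\Sigma_p/\Sigma_q<\frac43(K+1)$. By (2) and Lemma 1, $\mathrm{MCRLB}/\mathrm{CRLB}\to\Sigma_p/\Sigma_q$, a contradiction. ∎

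*Proof of Proposition 2.* Clearly $x\in\mathcal S_N$ for large $N$. Let $\omega_N'$ be any maximizer of $V(\cdot,x)$. Take a subsequence along which $\omega'_N\to\omega'$ and Lemma 1 applies at $\omega_N'$, and set $\rho=\omega/\omega'$.

The limit of $V(\omega'_N,x)$ is at least $J(0)>0$, so some pair is matched. Every matched pair has $\ell=\rho k$, and hence $N(\rho\omega_N'-\omega_N)/2$ has a finite limit $u$. It follows that

$$
J(0)\le\sum_{k\text{ matched}}w_kS(ku-\eta_k)\le J(u).
$$

By strictness, $u=0$, and every $k$ with $s(\eta_k)\neq0$ is matched. As $k=1$ is matched, $\rho$ is an integer. As some $k>K/2$ is matched, $\rho=1$.

All maximizers are thus within $o(1/N)$ of $\omega_N$. The $C^2$ convergence in Lemma 1 and $J''(0)<0$ now give admissibility. Finally, apply Lemma 1 at $\omega_0(x)$. Then (2) reads $\nabla\omega_0=-4g/\big(N(J''(0)+o(1))\big)$, and the two formulas follow. ∎

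**Lemma 1.** *Let $x\in\mathcal S_N$ and $\omega_N\in\Omega$ vary with $N\to\infty$. Suppose that $|a_k|^2\to w_k<\infty$ and that*

$$
N(\tilde\omega_k-\ell\omega_N)/2\to\eta_{k\ell}\in[-\infty,\infty]\qquad(1\le k,\ell\le K).
$$

*Call $(k,\ell)$ matched if $\eta_{k\ell}$ is finite. Each $k$ and each $\ell$ occurs in at most one matched pair. With sums taken over these pairs,*

$$
V(\omega_N+2u/N,x)\to\sum w_kS(\ell u-\eta_{k\ell})
$$

*in $C^2$ on bounded sets of $u$. Furthermore, $g=\frac2NP'(\omega_N)x$ satisfies*

$$
3\|g\|^2\to\sum\ell^2w_k\,p(\eta_{k\ell}),\qquad 3\|\Pi g\|^2\to\sum\ell^2w_k\,q(\eta_{k\ell}).
$$

*Proof.* The first claim holds because the partials are more than $\delta$ apart and the harmonics at least $\omega_-$ apart.

Put $\tau_t=(2t-N+1)/N$, and let $\nu,\nu'$ vary in a compact subset of $(0,2\pi)$. For each integer $j\ge0$,

$$
\langle\tau^jv(\nu),v(\nu')\rangle\to\tfrac12\int_{-1}^1\xi^je^{i\zeta\xi}d\xi\qquad\text{if }N(\nu-\nu')/2\to\zeta\in\mathbb R,
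$$

as the left-hand side is a Riemann sum. If instead $N|\nu-\nu'|\to\infty$, summation by parts shows that the limit is zero.

The Gram matrix of the vectors $v(\ell\omega_N)e^{i\ell u\tau}$ therefore tends to the identity, in $C^2$ on bounded sets of $u$. In the same sense,

$$
P(\omega_N+2u/N)x=\sum a_kv(\tilde\omega_k)\,s(\zeta)e^{i\zeta\tau}+o(1),\qquad \zeta=\ell u-\eta_{k\ell},
$$

and the terms are asymptotically orthogonal. This gives the limit of $V$. Differentiating at $u=0$ gives

$$
g=\sum\ell a_kv(\tilde\omega_k)\big(s'(\zeta)+i\tau s(\zeta)\big)e^{i\zeta\tau}+o(1),\qquad \zeta=-\eta_{k\ell},
$$

so $\|g\|^2\to\sum\ell^2w_k\big(s'(\zeta)^2+s(\zeta)^2/3\big)$.

With $b_k=v(\tilde\omega_k)a_k/|a_k|$, the vectors $b_k$, $ib_k$, and $i\sqrt3\,\tau b_k$ form an asymptotically orthonormal real basis of the tangent space. For matched $k$, their real inner products with $g$ tend to

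$$
\ell\sqrt{w_k}\,S'(\zeta),\qquad 0,\qquad -\tfrac{\sqrt3}2\,\ell\sqrt{w_k}\,S''(\zeta),
$$

respectively. For unmatched $k$, they tend to zero. Summing the squares completes the proof. ∎

**Lemma 2.** *Let $K\ge2$. If a configuration with indices at most $K$ satisfies $J(u)\le J(0)$ for all $u$, then*

$$
\Sigma_p\le C_K\Sigma_q,\qquad C_K=\tfrac43(K+1)-\tfrac1{3K}.
$$

*Proof.* Write $d=s'$, $m=-3sd/\eta$, and $E=s^2+d^2$. From $s''=-s-2d/\eta$, we get

$$
\tfrac12S''=d^2-s^2+\tfrac23m,\qquad q=12s^2d^2+(3s^2-3d^2-2m)^2 .
$$

Direct integration, together with $\cos\eta=s+\eta d$, gives

$$
S(\eta)=\int_0^2\Big(1-\frac\xi2\Big)\cos(\eta\xi)\,d\xi,\qquad
\lambda(\eta):=\int_0^2\xi\Big(1-\frac\xi2\Big)\cos(\eta\xi)\,d\xi=\tfrac23m-2d^2. \tag{3}
$$

In particular,

$$
J(0)-\frac{J(u)+J(-u)}2=\sum_kw_k\int_0^2\Big(1-\frac\xi2\Big)\cos(\eta_k\xi)\big(1-\cos(ku\xi)\big)d\xi. \tag{4}
$$

We use the Fourier series

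$$
\zeta(L-\zeta)=\sum_{n\ge1}\frac{L^2}{\pi^2n^2}\Big(1-\cos\frac{2\pi n\zeta}L\Big),\qquad 0\le\zeta\le L .
$$

Let $L\ge2K$. The left-hand side of (4) is non-negative. Summing (4) over $u=2\pi n/L$ with weights $L^2/(\pi n)^2$ therefore yields

$$
\sum_kw_k\big(Lk\,\lambda(\eta_k)+k^2S''(\eta_k)\big)\ge0. \tag{5}
$$

Choose $L=2K(2K+1)/(K+1)$, multiply (5) by $(K+1)/(2K)$, and add the result to $\Sigma_p$. It then suffices to prove, for all $\eta$ and $1\le k\le K$, that

$$
T:=p+\frac{K+1}{2K}S''+\frac{2K+1}k\lambda\le C_Kq .
$$

Write $(2K+1)/k=2+1/K+\alpha$, where $0\le\alpha\le\alpha_1:=2K-1-1/K$. Then

$$
T=2m+\tfrac1K\big(\tfrac43m-E\big)+\alpha\big(\tfrac23m-2d^2\big). \tag{6}
$$

If $m\le0$, then $T\le0$. This covers $\pi\le\eta\le4$, where $s\le0$ and $d<0$. By symmetry and continuity, we may thus assume that $m>0$ and that either $0<\eta<\pi$ or $\eta>4$.

Put $z=\eta^2$ and $\vartheta=1-\eta\cot\eta$. Then

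$$
d=-\frac{\vartheta s}\eta,\quad m=\frac{3\vartheta s^2}z,\quad \frac1{s^2}=z+(1-\vartheta)^2,\quad
\frac q{s^4}=\frac{12\vartheta^2}z+9\Big(1-\frac{\vartheta^2+2\vartheta}z\Big)^2, \tag{7}
$$

and in particular $\vartheta>0$.

*Case $0<\eta<\pi$.* Expand $\vartheta=\sum_{n\ge1}c_nz^n$. The equation $\eta\vartheta'+\vartheta=z+\vartheta^2$ gives $c_1=1/3$ and $(2n+1)c_n=\sum_{j=1}^{n-1}c_jc_{n-j}$ for $n\ge2$. All coefficients are therefore positive, and

$$
z/3\le\vartheta\le z/3+\vartheta^2/5 .
$$

Thus $3\vartheta\le z+\vartheta^2$, i.e., $m\le E$. Also, $r=z/\vartheta$ satisfies $0\le3-r\le3\vartheta/5$. By (7),

$$
\frac{r^2(q-m)}{3s^4}=(12-r^2)\vartheta-(3-r)(3r-4)+(3-r)\vartheta^2\ge3\vartheta-5(3-r)\ge0 .
$$

Hence (6) gives $T\le\big(2+\frac1{3K}+\frac23\alpha_1\big)m=C_Km\le C_Kq$.

*Case $\eta>4$.* Here $m\le\frac38E$, and $\eta^{-2}=s^2+(d+s/\eta)^2\le\frac{17}{16}E-\frac23m$. Consequently,

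$$
\frac9{16\eta^2}+\frac43m-E\le\frac{23}{24}m-\frac{103}{256}E\le0. \tag{8}
$$

As $T$ is affine in $\alpha$, it is enough to check the endpoints. At $\alpha=0$, (8) and the arithmetic-geometric mean inequality give

$$
T\le\frac{6|sd|}\eta-\frac9{16K\eta^2}\le16Ks^2d^2\le\tfrac43Kq\le C_Kq .
$$

At $\alpha=\alpha_1\ge5/2$, (6) and (8) give $T\le(2+\frac23\alpha_1)(m-d^2)$. Since $2+\frac23\alpha_1\le C_K$, it remains to show that $m-d^2\le q$. By (7),

$$
\frac{m-d^2}{s^4}=\vartheta(3-\vartheta)\Big(1+\frac{(1-\vartheta)^2}z\Big).
$$

This is positive only if $\vartheta<3$, and it is then at most $\frac94\cdot\frac54<3$. On the other hand, with $\chi=(\vartheta^2+2\vartheta)/z$, we have $12\vartheta^2/z\ge6\chi-6/z$. Hence $q/s^4\ge(3\chi-2)^2+5-6/z>4$. ∎

### B. Proof of Theorem 2

The examples are assembled from blocks of partials. A block is specified by one row of the following table, a smooth function $f\ge0$ with compact support in $U(I)\setminus\{0\}$, and a large integer $M$.

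| Type | $U(\kappa)$ | $I$ | $U(I)$ | $c$ |
|---|---|---|---|---|
| A | $\pm j\pi(1-1/\kappa)$, $j=1,2,\dots$ | $(j,\infty)$ | $\pm((j-1)\pi,j\pi)$ | $\pi/2$ |
| B | $1-1/\kappa$ | $(2/3,2)$ | $(-1/2,1/2)$ | $0$ |
| C | $\kappa^2$ | $(0,1)$ | $(0,1)$ | $0$ |

In each case, $h(\kappa)=\kappa|U'(\kappa)|$ lies in $(0,\pi)$ on $I$. For integers $k$ with $k/M\in I$, set

$$
\eta_k=kU(k/M)+c,\qquad w_k=W(k/M),\qquad W(\kappa)=\frac{h(\kappa)f(U(\kappa))}\pi .
$$

The block consists of the indices with $w_k>0$, and its contribution to $J$ is $F_M(u)=\sum w_kS(ku-\eta_k)$. It has $O(M)$ terms, with $w_k=O(1)$ and with $k$ and $|\eta_k|$ both of exact order $M$. Riemann sums give

$$
\sum\frac{kw_k}{\eta_k^2}\to\frac1\pi\int\frac{f(u)}{u^2}du,\qquad
\frac1M\sum\frac{k^2w_k}{\eta_k^2}\to\frac1\pi\int U^{-1}(u)\frac{f(u)}{u^2}du. \tag{9}
$$

We also use that, as $|\eta|\to\infty$,

$$
q(\eta)=O(\eta^{-4}),\qquad p(\eta)=\frac2{\eta^2}+\frac12S''(\eta)+O(|\eta|^{-3}). \tag{10}
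$$

For a strict configuration, we call $G=J(0)-J$ its *gap*. As $J$ vanishes at infinity, $G(u)$ is bounded below by a positive multiple of $\min(u^2,1)$. Inequalities $f<G$ are understood for $u\neq0$.

*Proof of Theorem 2.*

**Step 1: concentrating the gap.** Fix $\gamma\in(0,1/4)$, so that $S''<0$ on $[-\gamma,\gamma]$ by (3). We construct a strict configuration with

$$
w_1=1,\qquad|\eta_1|<\gamma,\qquad\Sigma_q<1+\gamma,\qquad\int_{-\gamma}^{\gamma}\frac{G(u)}{u^2}du>\frac{2\pi}3-\gamma. \tag{11}
$$

Start from the single partial $w_1=1$, $\eta_1=0$. Here $G=1-S$ and $\Sigma_q=1$, and (3) gives $\int_{\mathbb R}G/u^2=\pi\lambda(0)=2\pi/3$.

Choose smooth functions $f_1,\dots,f_n\ge0$ with disjoint compact supports, each support avoiding $[-\gamma,\gamma]$ and lying strictly between consecutive multiples of $\pi$. We can do this so that $f_i<1-S$ and

$$
\int_{-\gamma}^\gamma\frac{1-S}{u^2}du+\sum_i\int\frac{f_i}{u^2}du>\frac{2\pi}3-\gamma .
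$$

We add one block of type A for each $f_i$ in turn. Suppose that the current configuration is strict, with $|\eta_1|<\gamma$ and $f_i<G$. Take $M$ so large that the block uses only new indices. By Lemma 3 below, $F_M'(0)=O(1/M)$. Since $S''(\eta_1)\neq0$, changing $\eta_1$ by $O(1/M)$ restores $J'(0)=0$.

By the same lemma, the new gap $\tilde G$ tends to $G-f_i$ uniformly on $\mathbb R$, and

$$
\tilde G(u)=G(u)+D_M(u)+O(u^2/M)\qquad(|u|\le\gamma),
$$

where $D_M\ge0$. For large $M$, the new configuration is therefore strict, and the remaining functions still lie below its gap. The integral in (11) increases by $\int f_i/u^2+o(1)$, and by (10), $\Sigma_q$ changes by $O(1/M)$. Taking each successive $M$ large enough gives (11).

**Step 2: filling the gap.** Fix a strict configuration, with associated $J$, $G$, and $\Sigma_q$. Add a block of type B or C with $f<G$, where $M$ is of exact order $K\to\infty$ and all block indices are at most $K$. Give each unused index up to $K$ the power $K^{-4}$ and any offset. We also allow $\eta_1$ to move by $o(1)$. These last two changes are $o(1)$ in $C^2(\mathbb R)$.

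By Lemma 3, the resulting function $\tilde J$ tends to $J+f$ uniformly on $\mathbb R$, and to $J$ in $C^2$ near zero. For large $K$, it thus has a unique maximizer $u_K\to0$, and $\tilde J''(u_K)\to J''(0)<0$. Replacing every $\eta_k$ by $\eta_k-ku_K$ makes the configuration strict.

This replacement multiplies the block offsets by $1+o(1)$, uniformly. By (10), the block contributes $O(1/M)$ to $\tilde\Sigma_q$, and it contributes

$$
(2+o(1))\sum\frac{k^2w_k}{\eta_k^2}+\frac12F_M''(u_K)+O(1)
$$

to $\tilde\Sigma_p$. Using (9), Lemma 3, and $p\ge0$, we obtain

$$
\tilde\Sigma_q\to\Sigma_q,\qquad \tilde\Sigma_p\ge\frac{2M}\pi\Big(\int U^{-1}(u)\frac{f(u)}{u^2}du-o(1)\Big). \tag{12}
$$

**Step 3: part 1.** Take the configuration in (11). Choose a smooth $f$ with $0\le f<G$, compactly supported in $(-\gamma,\gamma)\setminus\{0\}$, such that $\int f/u^2>2\pi/3-\gamma$. Apply Step 2 with type B and $M=\lfloor(1-\gamma)K\rfloor$. As $U^{-1}(u)=1/(1-u)$, the block indices lie in $(K/2,K]$ for large $K$, and (12) gives

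$$
\liminf_{K\to\infty}\frac{\tilde\Sigma_p}{K\tilde\Sigma_q}\ge\frac{1-\gamma}{(1+\gamma)^2}\Big(\frac43-\frac{2\gamma}\pi\Big).
$$

This exceeds $4/3-\varepsilon$ when $\gamma$ is small.

The first offset has modulus less than $\pi$. Consecutive block offsets differ by $1-u_K\notin\pi\mathbb Z$, so they are not all zeros of $s$. Proposition 2, with $\omega_N=\omega$, proves part 1.

**Step 4: part 2.** Apply Step 2 to the single partial $w_1=1$, $\eta_1=0$, with type C and $M=K$. Choose the remaining offsets, and move $\eta_1$, so that $\eta_k=k^3/K^2$ for every $k$ before recentering. Since $1-S(u)\ge u^2/3-2u^4/45$ on $[0,1]$,

$$
\frac2\pi\int_0^1\sqrt u\,\frac{1-S(u)}{u^2}du\ge\frac{44}{105\pi}>\frac18 .
$$

A suitable $f<1-S$ in (12) therefore gives $\tilde\Sigma_p/\tilde\Sigma_q>K/8$ for large $K$.

After recentering, the first offset tends to zero. The third differences of the offsets equal $6/K^2\notin\pi\mathbb Z$, so those with $k>K/2$ are not all zeros of $s$. For the stated $\beta$ and fixed $K$, we have $N(\tilde\omega_k-k\omega)/2\to k^3/K^2$. Proposition 2, with $\omega_N=\omega+2u_K/N$, proves part 2. ∎

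**Lemma 3.** *As $M\to\infty$, the following holds.*

1. *For every type, $F_M\to f$ uniformly on $\mathbb R$.*
2. *For type A, suppose that the support of $f$ avoids $[-\gamma,\gamma]$. Then $F_M=A_M-D_M$ on that interval, where $A_M=O(1/M)$ in $C^2$, $D_M\ge0$, $D_M(0)=D_M'(0)=0$, and*
$$
\int_{-\gamma}^\gamma\frac{D_M}{u^2}du\to\int\frac f{u^2}du .
$$
3. *For types B and C, $F_M=O(1/M)$ in $C^2$ on a fixed neighborhood of zero.*

*Proof.* For part 1, it suffices to show that $F_M(u_M)\to f(u)$ whenever $u_M\to u\in[-\infty,\infty]$, with $f(\pm\infty)=0$. If $u$ is outside the support of $f$, every $|ku_M-\eta_k|$ is at least a constant times $M$, so $F_M(u_M)=O(1/M)$.

Otherwise, write $u_M=U(\kappa_M)$ with $\kappa_M\to\kappa\in I$. The quantity

$$
ku_M-\eta_k+c=k\big(U(\kappa_M)-U(k/M)\big)
$$

has modulus at least a constant times $|k-M\kappa_M|$. The terms with $|k-M\kappa_M|>R$ thus contribute $O(1/R)$. For the other terms, the quantity equals $-\kappa U'(\kappa)(k-M\kappa_M)+o(1)$, and $w_k\to W(\kappa)$.

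By (3) and Poisson summation, $\sum_{n\in\mathbb Z}S(\xi+nh)=\pi/h$ for all real $\xi$ and $0<h<\pi$. Letting $M\to\infty$ and then $R\to\infty$ gives $F_M(u_M)\to\pi W(\kappa)/h(\kappa)=f(u)$.

For parts 2 and 3, put $A_M(u)=\sum w_k(ku-\eta_k)^{-2}$. On a compact interval avoiding the support of $f$, each $|ku-\eta_k|$ is of exact order $M$, so $A_M=O(1/M)$ in $C^2$.

For type A, every $\eta_k$ lies in $\pi/2+\pi\mathbb Z$. Hence $F_M=A_M-D_M$ with

$$
D_M(u)=\sum w_k\frac{\sin^2(ku)}{(ku-\eta_k)^2}.
$$

Substituting $\xi=ku$ gives

$$
\int_{-\gamma}^\gamma\frac{D_M}{u^2}du=\sum\frac{kw_k}{\eta_k^2}\int_{-k\gamma}^{k\gamma}\frac{S(\xi)}{(1-\xi/\eta_k)^2}d\xi .
$$

The denominators $(1-\xi/\eta_k)^2$ are bounded away from zero. By dominated convergence, the inner integrals tend to $\int S=\pi$, uniformly in $k$. Part 2 now follows from (9).

For types B and C, put $\Psi(\kappa,u)=2\kappa(u-U(\kappa))$. Then

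$$
F_M=\tfrac12A_M-\frac2{M^2}\operatorname{Re}\sum_k\frac{W(k/M)}{\Psi(k/M,u)^2}\,e^{iM\Psi(k/M,u)} .
$$

Here $\partial_\kappa\Psi$ equals $2(u-1)$ for type B and $2(u-3\kappa^2)$ for type C. For small $|u|$, it stays in a compact subset of $(-2\pi,0)$ on the support of $W$. For any smooth $\phi$ supported there, Poisson summation and two integrations by parts give

$$
\sum_k\phi(k/M)e^{iM\Psi(k/M,u)}=M\sum_{n\in\mathbb Z}\int\phi(\kappa)e^{iM(\Psi(\kappa,u)-2\pi n\kappa)}d\kappa=O(1/M),
$$

uniformly for small $|u|$ and for $\phi$ bounded in $C^2$. Differentiating at most twice in $u$ costs at most a factor $M^2$, which the prefactor cancels. This proves part 3. ∎
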